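# The Unlimited Platooning Problem on Two-Way Roads: Tight Bounds on the Error of Ignoring Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the unlimited platooning problem, trucks have no deadlines and may wait at any node, platoons may have any size, and a following truck burns a fraction $\eta$ of its normal fuel. It is tempting to ignore time and let all trucks that use a road in the same direction form one platoon. We determine how far this can underestimate the optimal fuel cost when each road has the same length in both directions. On every connected graph $G$, the worst ratio over all road lengths and all fleets of at most $N$ trucks is, up to absolute constants,
$$\min\Big\{1/\eta,\ \sqrt{\log(2+\eta N)},\ \sqrt{\log h(G)}\Big\},$$
where $h(G)$ is the order of the largest complete minor of $G$. For each fixed $\eta$, the supremum over all networks and fleets is exactly $1/\eta$: almost all of the predicted savings can be unattainable. On planar networks, or with any fixed minor excluded, the ratio is bounded by a constant. There, for fixed $\eta$, it tends to 1 as the average number of trucks per used road grows.

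*Keywords:* Vehicle Platooning, Network Design, Temporal Graphs, Graph Minors

## 1. Introduction

A truck that drives closely behind another meets less air resistance and burns less fuel (Bonnet and Fritz, 2000). To obtain this saving, the two trucks must use the same road, and they must use it at the same time. When deadlines are tight, the second requirement is plainly costly. When drivers can wait as long as they like, it appears to be free.

Larsson et al. (2015) call the latter setting the *unlimited platooning problem*. They prove that it is NP-hard and give two integer programs for it. The first applies when all trucks share a starting node. It has no time variables and is solved for 200 trucks. The second allows different starting nodes, keeps track of time, and is solved for about 10 trucks. The first program can also be written down for different starting nodes, and we call the result the *time-free problem*. Luo and Larson (2022) use such a model as the routing phase of their heuristic, and they identify it with the unlimited problem.

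The two problems differ, however, because trucks can end up waiting for one another in a cycle. In this paper we ask how much fuel this can cost when routes and schedules are both chosen optimally. We assume throughout that each road has the same length in both directions.

We know of no earlier study of this ratio, although some upper bounds follow from existing work. The bound $1/\eta$ is immediate. Timing is free on a tree, so the method of Awerbuch and Azar (1997), with the tree embeddings of Fakcharoenphol et al. (2004), gives $O(\log n)$ on $n$ nodes. Tree embeddings have logarithmic distortion even on planar graphs (Gupta et al., 2004). The junction trees of Chekuri et al. (2010), which send traffic through hubs, also lose logarithmic factors.

The closest model is the design of time labels for a graph, introduced by Mertzios et al. (2019), who observed the cyclic obstruction on a ring; see also Klobas et al. (2022) and Carnevale et al. (2025). That work preserves all paths or all reachabilities, possibly within a time horizon. In platooning, the horizon is unlimited and the distance traveled must be paid for.

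We determine the worst ratio on every graph, for every $\eta$ and every fleet size, up to absolute constants (Theorem 5.5). The logarithm is replaced by its square root in general and by a constant on planar networks. We also find a sharp contrast at fixed $\eta$. For $\eta=0.9$, there are instances in which the time-free problem predicts savings of at least 9.99% and no routing saves more than 0.01% (Theorem 3.2). On planar networks, sufficiently heavy traffic can always realize nearly the full 10% (Theorem 5.2).

The upper bounds rest on a statement about weighted graphs. Every connected graph with $n$ nodes has a single sequence of edges, of total length $O(\sqrt{\log n})$ times that of the graph, that contains an $O(\sqrt{\log n})$-approximate shortest path between every two nodes as a subsequence. On planar graphs, the two factors become $O_\varepsilon(1)$ and $1+\varepsilon$. For trips of roughly equal length, we adapt the division into sparse and dense regions that Ben-Levy and Parter (2020) use for spanners and hopsets. The main new step is to serve trips of all lengths without paying for the network once per distance scale.

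Section 2 defines the problems and restates schedules as sequences of edges. Section 3 proves the lower bounds. Section 4 decomposes a network across distance scales, and Section 5 uses the decomposition for the upper bounds. Section 6 concludes.

## 2. Background

A *network* is a connected simple graph $G=(V,E)$ with at least two nodes. Each road $e\in E$ has a positive integer length $w(e)$ and gives two directed *edges* of that length. Speed and fuel use per unit distance are normalized to 1. We write $\operatorname{dist}$ for distance in the network and measure diameters with it. A *path* repeats no node, and $\log$ is to base 2. We let $h(G)\ge2$ be the largest $h$ such that $K_h$ is a minor of $G$.

### 2.1. Definitions

**Definition 1.** An instance of the *unlimited platooning problem* consists of a network, a factor $0<\eta<1$, and a nonempty list of missions $(s_i,d_i)$ with $s_i\ne d_i$. A *platoon routing* gives truck $i$ a walk from $s_i$ to $d_i$ and an integer starting time for each edge of the walk. No edge may be started before the previous one is finished. Trucks that start the same edge at the same time form a platoon, and a platoon of $k\ge1$ trucks on $e$ costs $w(e)(1+\eta(k-1))$. The least total cost is $\mathrm{OPT}$.

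**Definition 2.** Given one path for each mission, let $D$ be the sum of their lengths, and let $W$ be the total length of the directed edges used by at least one of them. Their *load* is $D/W\ge1$. The *time-free optimum* is
$$\mathrm{FREE}=\min\ \big[(1-\eta)W+\eta D\big],$$
taken over all choices of paths.

This is the program in Definition 9 of Larsson et al. (2015), with the common starting node replaced by $s_i$.

**Definition 3.** For a graph $G$, we let $\operatorname{gap}(G,\eta,N)$ be the supremum of $\mathrm{OPT}/\mathrm{FREE}$ over all road lengths on $G$ and all lists of at most $N$ missions. We put
$$\Phi=\min\Big\{1/\eta,\ \sqrt{\log(2+\eta N)},\ \sqrt{\log h(G)}\Big\}\ \ge1 .$$

**Definition 4.** A *timetable* $\pi$ is a finite sequence of directed edges, with repetitions allowed. Its *weight* $w(\pi)$ is the sum of the lengths of its entries. A *ride* from $u$ to $v$ is a subsequence that forms a walk from $u$ to $v$; it may be empty if $u=v$. The least length of such a ride is $\operatorname{dist}_\pi(u,v)$, which is infinite if there is none.

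**Note 1.** A shortest ride is a path, since closed subwalks can be deleted. Writing concatenation as a product, we have $\operatorname{dist}_{\pi\pi'}(u,z)\le\operatorname{dist}_\pi(u,v)+\operatorname{dist}_{\pi'}(v,z)$. We write $\bar\pi$ for $\pi$ with its order and all its edges reversed, so that $\operatorname{dist}_{\bar\pi}(v,u)=\operatorname{dist}_\pi(u,v)$.

### 2.2. Basic Results

**Theorem 2.1.** *For every instance,*
$$\mathrm{OPT}=\min_\pi\Big[(1-\eta)\,w(\pi)+\eta\sum_i\operatorname{dist}_\pi(s_i,d_i)\Big].\tag{1}$$
*In particular, $\mathrm{FREE}\le\mathrm{OPT}\le\mathrm{FREE}/\eta$.*

*Proof.* A platoon of $k$ trucks on $e$ costs $(1-\eta)w(e)+\eta k\,w(e)$. Given a routing, list the edges of its platoons in order of starting time. Every truck's walk is a ride in this timetable, so the bracket in (1) is at most the cost of the routing.

Conversely, given $\pi$, start each entry at a time equal to the total length of the earlier entries, and let each truck take a shortest ride. This routing costs at most the bracket.

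Shortest rides are paths with $W\le w(\pi)$, which gives $\mathrm{FREE}\le\mathrm{OPT}$. Driving the time-free optimal paths separately gives $\mathrm{OPT}\le D\le\mathrm{FREE}/\eta$. ∎

We call the bracket in (1) the *cost* of $\pi$.

**Note 2.** On a cycle of five unit roads, send one truck from each node to the node two steps clockwise. Then $\mathrm{FREE}\le5(1-\eta)+10\eta$. A timetable needs an entry leaving each node, so its weight is at least 5. If some truck goes counterclockwise, the rides total at least 11. Otherwise each clockwise edge must occur before the next one, which forces a sixth entry. Hence $\mathrm{OPT}>\mathrm{FREE}$ for every $\eta$.

The next lemma lets us work with unit lengths without giving trucks new places to wait.

**Lemma 2.2.** *Let $M$ be a positive integer. Obtain $H'$ from a network $H$ by subdividing each road $e$ into $Mw(e)$ unit roads. For every timetable $\pi'$ of $H'$, there is a timetable $\pi$ of $H$ with $w(\pi)\le w(\pi')/M$ and $\operatorname{dist}_\pi(u,v)\le\operatorname{dist}_{\pi'}(u,v)/M$ for all nodes $u,v$ of $H$.*

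*Proof.* For each directed edge $e$ of $H$, choose a directed unit piece of $e$ that occurs least often in $\pi'$. Replace its occurrences by $e$, and delete all entries that are not chosen pieces. This gives the weight bound. A shortest ride between nodes of $H$ is a path, so it consists of whole subdivided edges. Its chosen pieces form a ride in $\pi$ that is shorter by the factor $M$. ∎

### 2.3. Results from the Literature

**Theorem 2.3** (Lubotzky et al., 1988). *Let $p\equiv1\pmod 4$ and $q\equiv1\pmod{4p}$ be primes. There is a connected $(p+1)$-regular graph with $q(q^2-1)/2$ nodes and girth at least $2\log_pq$, in which every adjacency eigenvalue other than $p+1$ has absolute value at most $2\sqrt p$.*

For fixed $p$ and large $x$, there is such a prime $q$ in $[x,2x]$, by the prime number theorem for arithmetic progressions. Thus girth at least $g$ can be obtained with $2^{O_p(g)}$ nodes.

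**Theorem 2.4** (Bourneuf and Pilipczuk, 2025, Theorem 1.7). *Let $r\ge3$ and $\rho>0$. The nodes of a weighted $K_r$-minor-free graph can be partitioned into linearly ordered parts of diameter at most $\rho$ with the following property. For every $k>1$ and every part $Y_0$, only $O_r(k^r)$ parts $Y$ can be reached from $Y_0$ by a path of length at most $k\rho$ that meets no part preceding $Y$.*

**Theorem 2.5** (Conroy and Filtser, 2025, Theorem 2). *There are absolute constants $c_0,\gamma_0>0$ with the following property. For $r\ge3$ and $\Delta>0$, every weighted $K_r$-minor-free graph has a random partition into parts of diameter at most $\Delta$ such that, for every node $z$ and $0\le\gamma\le\gamma_0$, the ball of radius $\gamma\Delta$ around $z$ lies in one part with probability at least $\exp(-c_0\gamma\log r)$.*

## 3. Lower Bounds

Lemma 3.1 constructs paths that overlap heavily but can hardly be synchronized. Theorem 3.2 applies it for fixed $\eta$, and Theorem 3.3 transfers it to an arbitrary graph. Long cycles are used to discourage detours, as in Andrews (2004). The estimate for random walks is a standard one; see Gillman (1998).

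### 3.1. Paths That Cannot Be Synchronized

**Lemma 3.1.** *For every $0<\varepsilon<1$ there is $C_\varepsilon\ge1$ with the following property. For all integers $k,t\ge1$, there are a network with unit lengths and $n\le2^{C_\varepsilon kt}$ nodes, and paths $P_1,\dots,P_{N_0}$ of a common length $\ell$, with $1\le N_0\le n$, such that for $D=N_0\ell$:*

*(a) the network has at most $D/k$ directed edges;*

*(b) every other path from the start of $P_i$ to its end has length at least $t\ell$;*

*(c) a timetable that contains $j$ of the paths as subsequences has weight at least $j\ell-\varepsilon D$.*

*Proof.* Choose an integer $K$ with
$$\frac{\ln(e(K+1))+5}{K}<\varepsilon\ln2,\tag{2}$$
and a prime $p\equiv1\pmod4$ with $p\ge4K^2$. Put $B=2K(p+1)k$ and $\ell=KB$. Take a graph from Theorem 2.3 with girth at least $(t+1)\ell$ and $n\le2^{C_\varepsilon kt}$ nodes. Since $n\ge\ell\ge K^2$, the number $N_0=\lfloor n/K^2\rfloor$ is at least $n/(2K^2)$. Hence $D\ge n(p+1)k$, which is (a).

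Choose the $P_i$ independently and uniformly among the nonbacktracking walks of length $\ell$. By the girth bound they are paths. Two different paths with the same ends together contain a cycle, so (b) holds.

For (c), call the $D$ edge traversals of these paths *steps*. A *pattern* gives each of the $D$ step positions a label in $\{1,\dots,B\}$. The labels must be nondecreasing along each path, and each must be used exactly $D/B=KN_0\le n/K$ times. The number of patterns is at most
$$\binom{\ell+B}{B}^{N_0}\le(e(K+1))^{D/K}.\tag{3}$$
For a fixed pattern, a step of $P_i$ is a *repeat* if it has the same label and leaves the same node as a step of some $P_{i'}$ with $i'<i$.

Condition on $P_1,\dots,P_{i-1}$. Step $a$ of $P_i$ is then a repeat exactly when it leaves a node in a known set $S_a$, where $|S_a|\le n/K$. Suppose first that $P_i$ were a simple random walk from a uniform node. Its transition matrix is $T=uu^{\mathsf T}+T'$, where $u$ is the constant unit vector and $\|T'\|\le2\sqrt p/(p+1)\le1/K$. Let $Z_a$ be the diagonal matrix with entries $\sqrt2$ on $S_a$ and 1 elsewhere. The expectation of $2^{\text{repeats of }P_i}$ equals
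$$(Z_1u)^{\mathsf T}(Z_1TZ_2)\cdots(Z_{\ell-1}TZ_\ell)(Z_\ell u).$$
We have $\|Z_au\|^2\le1+1/K$, and so $\|Z_aTZ_{a+1}\|\le1+3/K$. The expectation is therefore at most $e^{3\ell/K}$.

Passing to nonbacktracking walks multiplies the probability of any walk by at most $(1+1/p)^\ell\le e^{\ell/K}$. Taking the paths in turn, we obtain $\mathbb E\,[2^{\text{all repeats}}]\le e^{4D/K}$. By Markov's inequality and (3), the probability that some pattern has at least $(\varepsilon-1/K)D$ repeats is at most
$$(e(K+1))^{D/K}\,e^{4D/K}\,2^{-(\varepsilon-1/K)D},$$
which is less than 1 by (2). Fix paths for which every pattern has fewer repeats.

Suppose that $\pi$ contains all the paths, and assign each step to its entry of $\pi$. Sort the steps by entry, breaking ties by path index, and cut the list into $B$ equal blocks. The block numbers form a pattern. A step that is neither first in its entry nor first in its block is a repeat. Hence
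$$D-w(\pi)-B<(\varepsilon-1/K)D.$$
Since $B\le D/K$, we get $w(\pi)\ge(1-\varepsilon)D$. If $\pi$ contains only $j$ of the paths, append the other $N_0-j$ and apply this bound. ∎

**Theorem 3.2.** *For all $\eta,\varepsilon\in(0,1)$, there is an instance whose shortest paths have total length $D$ and load at least $1/\varepsilon$, such that*
$$\mathrm{FREE}\le(\eta+\varepsilon)D\qquad\text{and}\qquad\mathrm{OPT}\ge(1-\varepsilon)D.$$
*Consequently, the supremum of $\mathrm{OPT}/\mathrm{FREE}$ over all instances with factor $\eta$ is $1/\eta$.*

*Proof.* Apply Lemma 3.1 with $k=\lceil1/\varepsilon\rceil$ and $t=\lceil1/\eta\rceil$, and take the ends of the $P_i$ as missions. The $P_i$ are shortest paths by (b). The bounds on the load and on $\mathrm{FREE}$ follow from (a). By (b) and (c), a timetable containing exactly $j$ of the paths costs at least
$$(1-\eta)(j\ell-\varepsilon D)+\eta j\ell+\eta t(N_0-j)\ell\ \ge\ (1-\varepsilon)D.$$
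Theorem 2.1 completes the proof. ∎

### 3.2. Transfer to an Arbitrary Graph

**Theorem 3.3.** *There is an absolute constant $c>0$ such that $\operatorname{gap}(G,\eta,N)\ge c\,\Phi$ for all $G$, $\eta$, and $N$.*

*Proof.* Let $C=C_{1/4}$ and $k=\lfloor\Phi/\sqrt{2C}\rfloor$. If $k\le1$, then $\Phi$ is bounded and $\operatorname{gap}\ge1$ suffices. Assume $k\ge2$, so that $\eta\le1/k\le1/2$ and $\log(2+\eta N)\ge8$. Lemma 3.1 with $\varepsilon=1/4$ and $t=k$ gives a network $G_0$ with
$$n\le2^{\Phi^2/2}\le\min\{h(G),\ \eta N\}.$$

Take $m=\lceil1/(\eta k)\rceil$ trucks for each path. Then $1/k\le\eta m\le2/k$, and there are $mN_0\le n/\eta\le N$ trucks. For this instance, $\mathrm{FREE}_0\le D/k+\eta mD\le3D/k$. A timetable containing exactly $j$ of the paths costs at least
$$(1-\eta)(j\ell-D/4)+\eta mk(N_0-j)\ell\ \ge\ \tfrac34(1-\eta)D\ \ge\ \tfrac38D.$$
Thus $\mathrm{OPT}_0/\mathrm{FREE}_0\ge k/8$.

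Since $n\le h(G)$, the graph $G_0$ is a minor of $G$. Choose disjoint connected sets in $G$ representing the nodes of $G_0$, and one road of $G$ representing each road of $G_0$. For a large integer $\Lambda$, give length 1 to the roads inside the sets, length $\Lambda$ to the representing roads, and length $\Lambda^2$ to all others. Place the ends of each mission in the corresponding sets.

Each path of $G_0$ lifts to a path with fewer than $|V|$ unit roads, so $\mathrm{FREE}\le\Lambda\,\mathrm{FREE}_0+N|V|$. Hence $\mathrm{OPT}=O(\Lambda)$ as $\Lambda\to\infty$, and for large $\Lambda$ an optimal timetable has no entry of length $\Lambda^2$. Deleting its unit entries gives a timetable of $G_0$ with cost at most $\mathrm{OPT}/\Lambda$. Thus $\mathrm{OPT}\ge\Lambda\,\mathrm{OPT}_0$. Letting $\Lambda\to\infty$ gives $\operatorname{gap}\ge k/8\ge\Phi/(16\sqrt{2C})$. ∎

## 4. Trunk Decomposition

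In this section, the network consists of $W$ roads of unit length. We cover its nodes with shortest paths that serve trips of all lengths. At each distance scale, further service is needed only at a small set of portals. The construction is a farthest-first rule (cf. Gonzalez, 1985). Bounding the branching over all scales by the total length is in the spirit of Jones (1990).

**Definition 5.** Let $V_0$ consist of one arbitrary node. As long as $V_{i-1}\ne V$, choose a node $z_i$ farthest from $V_{i-1}$ and a shortest path $Q_i$ from $V_{i-1}$ to $z_i$, and add the nodes of $Q_i$ to obtain $V_i$. We call $Q_i$ a *trunk* and its first node $f_i\in V_{i-1}$ its *foot*. Its length is $\ell_i$.

The trunks share no road, so $\sum_i\ell_i\le W$, and their lengths are nonincreasing. A *scale* is a number $\sigma\in\{1,2,4,\dots\}$. We let $m_\sigma$ be the number of trunks of length at least $\sigma$, and we put $U_\sigma=V_{m_\sigma}$.

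**Lemma 4.1.** *(a) Every node is at distance less than $\sigma$ from $U_\sigma$. Moreover, $m_\sigma\le W/\sigma$ and*
$$\sum_\sigma\sigma m_\sigma\le2W.\tag{4}$$
*(b) If $v\in Q_b$ and $u\in V_{b-1}$, then $\operatorname{dist}(v,f_b)\le\operatorname{dist}(v,u)$.*

*Proof.* The greatest distance from $U_\sigma$ is either 0 or $\ell_{m_\sigma+1}<\sigma$. The bound on $m_\sigma$ is immediate. Trunk $i$ contributes $\sum_{\sigma\le\ell_i}\sigma\le2\ell_i$ to (4). For (b), observe that
$$\ell_b\le\operatorname{dist}(z_b,u)\le\ell_b-\operatorname{dist}(v,f_b)+\operatorname{dist}(v,u).\qquad∎$$

Let $R$ be the timetable that traverses each trunk forward and then backward. Then $w(R)\le2W$, and $\operatorname{dist}_R(u,v)=\operatorname{dist}(u,v)$ whenever $u$ and $v$ lie on a common trunk. A second timetable brings trucks to the long trunks.

**Lemma 4.2.** *There is a timetable $A$ with $w(A)\le3W$ such that, for every node $x$ and every scale $\sigma$, some $x'\in U_\sigma$ satisfies $\operatorname{dist}_A(x,x')\le4\sigma$.*

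*Proof.* For each trunk with $\sigma\le\ell_i<2\sigma$, let $A_\sigma$ traverse $Q_i$ from $z_i$ to $f_i$ and continue along a shortest path to $U_{2\sigma}$. This walk has length less than $\ell_i+2\sigma\le\min\{3\ell_i,4\sigma\}$. Every node of $U_\sigma\setminus U_{2\sigma}$ lies on such a trunk, so it can reach $U_{2\sigma}$ by a ride of length at most $4\sigma$.

Put $A=A_1A_2A_4\cdots$. Its weight is at most $3\sum_i\ell_i$. Starting in $U_1=V$, a truck reaches $U_\sigma$ within length $4(1+2+\dots+\sigma/2)<4\sigma$. ∎

**Lemma 4.3.** *For every integer $k\ge1$ and every scale $\sigma$, there is a set $X_\sigma$ of at most $4km_\sigma$ nodes, called portals, with the following property. If $u,v\in U_\sigma$ and $\operatorname{dist}(u,v)\le k\sigma$, then either*

*(i) $\operatorname{dist}_R(u,v)=\operatorname{dist}(u,v)$, or*

*(ii) there are $u',v'\in X_\sigma$ with $\operatorname{dist}_R(u,u')\le\sigma$ and $\operatorname{dist}_R(v',v)\le\sigma$.*

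*Proof.* If $m_\sigma=0$, then $u=v$. Otherwise, for $u\in U_\sigma$, let $i(u)\le m_\sigma$ be the least index of a trunk containing $u$. By Lemma 4.1(b),
$$i(u)<i(v)\quad\Longrightarrow\quad\operatorname{dist}(v,f_{i(v)})\le\operatorname{dist}(u,v).\tag{5}$$

For $b\le m_\sigma$, let $I_b$ be the set of nodes of $Q_b$ within distance $4k\sigma$ of $f_b$. Let $J_b$ be the set of nodes $u\in U_\sigma$ within distance $2k\sigma$ of $f_b$ such that $u\notin I_{i(u)}$. Two nodes of $J_b$ are at most $4k\sigma$ apart, so by (5) they have the same index.

Since trunks are shortest paths, each of the $2m_\sigma$ sets $I_b,J_b$ lies on a subpath of one trunk, of length at most $4k\sigma$. On each such subpath, choose at most $2k$ portals so that each of its nodes is within $\sigma$ of one.

Now let $\operatorname{dist}(u,v)\le k\sigma$. If $i(u)=i(v)$, then (i) holds. Otherwise assume by symmetry that $i(u)<i(v)=b$. By (5), $v\in I_b$ and $\operatorname{dist}(u,f_b)\le2k\sigma$. Hence $u\in I_{i(u)}\cup J_b$, and (ii) holds. ∎

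By (4), spending $O(\sigma)$ on each portal of scale $\sigma$ costs only $O(kW)$ over all scales together.

## 5. Upper Bounds

It remains to connect nearby portals. When a minor is excluded, a bounded number of hubs per portal suffices, which gives Theorems 5.1 and 5.2. General networks need two kinds of service, which give Theorems 5.4 and 5.5.

### 5.1. Planar and Minor-Free Networks

**Theorem 5.1.** *Let $r\ge3$ and $0<\varepsilon\le1$. Every $K_r$-minor-free network of total road length $W$ has a timetable $\pi$ of weight $O_r(\varepsilon^{-(r+2)}W)$ such that $\operatorname{dist}_\pi(x,y)\le(1+\varepsilon)\operatorname{dist}(x,y)$ for all nodes $x,y$.*

*Proof.* Let $k=\lceil88/\varepsilon\rceil$. Subdivision creates no $K_r$ minor for $r\ge3$. By Lemma 2.2 with $M=k$, we may therefore assume unit lengths and consider only pairs at distance at least $k$.

For each scale $\sigma$, take the portals of Lemma 4.3 and the partition of Theorem 2.4 with $\rho=\sigma$. Choose one node in each part as its *hub*. The hubs of a portal are those of the $O_r(k^r)$ parts reachable from its own part in the sense of Theorem 2.4. Each is within distance $(k+2)\sigma$ of the portal. Let $F_\sigma$ list shortest paths from all portals to their hubs, followed by the reversed paths.

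Consider portals $u',v'\in X_\sigma$ at distance at most $k\sigma$. Among the parts met by a shortest path between them, the first in the linear order is reachable from both. Its hub is within $\sigma$ of that path, so
$$\operatorname{dist}_{F_\sigma}(u',v')\le\operatorname{dist}(u',v')+2\sigma.$$
Let $F$ be the concatenation of all $F_\sigma$, and put $\pi=ARFR\bar A$. By (4), $w(\pi)=O_r(k^{r+2}W)$.

Let $\Delta=\operatorname{dist}(x,y)\ge k$, and take the least scale with $k\sigma\ge2\Delta$. Then $\sigma<4\Delta/k$. Lemma 4.2 gives $x',y'\in U_\sigma$ with $\operatorname{dist}(x',y')\le\Delta+8\sigma\le k\sigma$. In case (i) of Lemma 4.3, we obtain a ride from $x$ to $y$ of length at most $\Delta+16\sigma$. In case (ii), the two portals are at most $\Delta+10\sigma\le k\sigma$ apart, and we obtain a ride of length at most
$$4\sigma+\sigma+(\Delta+12\sigma)+\sigma+4\sigma=\Delta+22\sigma\le(1+\varepsilon)\Delta.\qquad∎$$

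**Theorem 5.2.** *Let $r\ge3$. On a $K_r$-minor-free network, choose any paths for the missions, and let $W$ and $D$ be as in Definition 2. If $\eta D\ge W$, then*
$$\mathrm{OPT}\le\Big(1+O_r\big((W/(\eta D))^{1/(r+3)}\big)\Big)\,\eta D .$$

*Proof.* The roads used by the paths have total length at most $W$. Apply Theorem 5.1 to each connected component of their union, and concatenate the timetables. By (1),
$$\mathrm{OPT}\le(1+\varepsilon)\eta D+O_r(\varepsilon^{-(r+2)}W).$$
Take $\varepsilon=(W/(\eta D))^{1/(r+3)}$. ∎

**Note 3.** If the paths are shortest paths, or are optimal for the time-free problem, then $\eta D\le\mathrm{FREE}$. For fixed $\eta$ and $r$, the ratio $\mathrm{OPT}/\mathrm{FREE}$ therefore tends to 1 as their load grows, uniformly over networks and missions. Planar networks are covered by $r=5$. Theorem 3.2 shows that no such statement holds for all networks.

### 5.2. General Networks

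**Definition 6.** Let $\lambda$ be a positive integer. A set $X$ of nodes is *$\lambda$-padded* if, for every $t>0$, it has a random partition into parts of diameter at most $2\lambda t$ with the following property. For each $z\in X$, with probability at least $e^{-\lambda/2}$, the part of $z$ contains all nodes of $X$ within distance $t$ of $z$.

**Note 4.** Suppose that $r\ge3$, $\lambda\ge1/\gamma_0$, and $\lambda^2\ge c_0\log r$. Theorem 2.5, with $\Delta=2\lambda t$ and $\gamma=1/(2\lambda)$, shows that every set of nodes in a $K_r$-minor-free network is $\lambda$-padded. So is every set of fewer than $r$ nodes in any network: apply the theorem to the complete graph on that set, weighted by distance.

The next lemma provides a light *local* timetable $L$, which will be repeated, and a heavier *express* timetable $F$, which will be used once. It follows the sparse–dense division of Ben-Levy and Parter (2020) and uses the ball growing of Awerbuch and Peleg (1990).

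**Lemma 5.3.** *Let $X$ be $\lambda$-padded and let $a>0$. There are a set $Z\subseteq X$ and timetables $L,F$, with $w(L)\le4a|X|$ and $w(F)\le44\lambda a|X|$, such that for $u,v\in X$:*

*(a) if $\operatorname{dist}(u,v)\le a$ and $u,v$ are not both in $Z$, then $\operatorname{dist}_L(u,v)\le2\lambda a$;*

*(b) if $\operatorname{dist}(u,v)\le\lambda a$ and $u,v\in Z$, then $\operatorname{dist}_F(u,v)\le24\lambda^2a$.*

*Proof.* Start with $Z=X$ and $L$ empty. Join two nodes of the current set $Z$ by a *link* if their distance is at most $a$. Let $B_j(z)$ be the set of nodes of $Z$ within $j$ links of $z$.

Repeat the following step as long as some $z\in Z$ and $0\le j<\lambda$ satisfy $|B_{j+1}(z)|\le2|B_j(z)|$. Take a breadth-first tree of $B_{j+1}(z)$ rooted at $z$. Append its links to $L$, first from the leaves inward and then from the root outward, replacing each link by a shortest path. Then delete $B_j(z)$ from $Z$.

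A step adds weight at most $2a|B_{j+1}(z)|\le4a|B_j(z)|$, so $w(L)\le4a|X|$. For $u,v$ as in (a), consider the first step that deletes one of them. Both belong to $B_{j+1}(z)$ at that step, and the ride through $z$ has length at most $2\lambda a$.

When the process stops, $|B_\lambda(z)|\ge2^\lambda$ for every $z\in Z$. Let $Y$ be a maximal subset of $Z$ whose nodes are pairwise more than $2\lambda$ links apart. Their balls of radius $\lambda$ are disjoint, so $|Y|\le2^{-\lambda}|X|$. Each $u\in Z$ has a node $y(u)\in Y$ within distance $2\lambda a$.

Put $t=5\lambda a$. We build a timetable $F'$ in rounds, with all of $Y$ initially active. In each round, draw an independent partition as in Definition 6. In each part that contains active nodes, choose one of them as a hub. Append shortest paths from the active nodes of the part to the hub, followed by the reversed paths. Then retire every active node whose part contains all nodes of $X$ within distance $t$ of it.

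A node is active for at most $e^{\lambda/2}$ rounds in expectation, and it contributes at most $4\lambda t=20\lambda^2a$ in each. Since $\lambda(\sqrt e/2)^\lambda\le2$, some finite outcome satisfies
$$w(F')\le20\lambda^2a\,e^{\lambda/2}\,2^{-\lambda}|X|\le40\lambda a|X|.$$
If two nodes of $Y$ are within distance $t$, they are both active and in the same part in the first round that retires one of them. Thus $F'$ has a ride between them of length at most $20\lambda^2a$.

Let $F$ consist of shortest paths from each $u\in Z$ to $y(u)$, then $F'$, and then the reversed paths. This adds weight at most $4\lambda a|X|$. For $u,v$ as in (b), we have $\operatorname{dist}(y(u),y(v))\le t$, so $\operatorname{dist}_F(u,v)\le4\lambda a+20\lambda^2a\le24\lambda^2a$. ∎

**Theorem 5.4.** *There is an absolute constant $C$ with the following property. Let $H$ be a network of total road length $W$, let $\delta\ge0$, and put*
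$$\lambda=\Big\lceil C\min\Big\{\sqrt{\log h(H)},\ \sqrt{\log(2+W/\delta)}\Big\}\Big\rceil,$$
*where $W/0=\infty$. Then $H$ has a timetable $\pi$ of weight $O(\lambda W)$ such that, for all nodes $x,y$,*
$$\operatorname{dist}_\pi(x,y)\le600\,\lambda\max\{\operatorname{dist}(x,y),\delta\}.$$

*Proof.* Use Lemma 2.2 with $M=\lambda$, multiplying both $W$ and $\delta$ by $\lambda$. We may then assume unit lengths and consider only pairs at distance at least $\lambda$.

For each scale $\sigma\ge\delta/\lambda$, take the portals of Lemma 4.3 with $k=9$, so that $|X_\sigma|\le36m_\sigma\le36\lambda W/\delta$. If $C$ is large enough, Note 4 shows that $X_\sigma$ is $\lambda$-padded. Here we use $r=h(H)+1$ if the first term defines $\lambda$, and $r=\lfloor36\lambda(2+W/\delta)\rfloor>|X_\sigma|$ if the second does.

Apply Lemma 5.3 with $a=11\sigma$ to obtain $Z_\sigma$, $L_\sigma$, and $F_\sigma$. Let $L$ and $F$ be the concatenations over these scales. By (4), $w(L)=O(W)$ and $w(F)=O(\lambda W)$. Therefore
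$$\pi=A\,(RLR)^\lambda\,(RFR)\,(RLR)^\lambda\,\bar A$$
has weight $O(\lambda W)$.

Let $\Delta=\max\{\operatorname{dist}(x,y),\delta\}\ge\lambda$, and choose the scale with $\Delta\le\lambda\sigma<2\Delta$. On a shortest path, choose nodes $x=p_0,\dots,p_\lambda=y$ with consecutive distances at most $\sigma$, allowing repetitions. Lemma 4.2 gives $q_i\in U_\sigma$ with $\operatorname{dist}_A(p_i,q_i)\le4\sigma$. Call the move from $q_{i-1}$ to $q_i$ *leg $i$*. Its ends are at most $9\sigma$ apart.

By Lemma 4.3, either $R$ serves leg $i$ within length $9\sigma$, or there are portals $u_i,v_i$ with $\operatorname{dist}_R(q_{i-1},u_i)\le\sigma$ and $\operatorname{dist}_R(v_i,q_i)\le\sigma$. In the second case $\operatorname{dist}(u_i,v_i)\le11\sigma=a$, and we call the leg *dense* if both portals lie in $Z_\sigma$. By Lemma 5.3(a), one copy of $RLR$ serves any leg that is not dense within length $2\sigma+22\lambda\sigma\le24\lambda\sigma$.

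If there are dense legs, let $i\le j$ be the first and the last. Then
$$\operatorname{dist}(u_i,v_j)\le(\lambda+10)\sigma\le\lambda a.$$
By Lemma 5.3(b), the block $RFR$ carries the truck from $q_{i-1}$ to $q_j$ within length $2\sigma+264\lambda^2\sigma$. The legs before $i$ use the first group of copies of $RLR$, and the legs after $j$ use the second. If no leg is dense, the first group serves them all.

Adding the rides in $A$ and $\bar A$, we find
$$\operatorname{dist}_\pi(x,y)\le8\sigma+24\lambda^2\sigma+2\sigma+264\lambda^2\sigma\le298\lambda^2\sigma<600\lambda\Delta.\qquad∎$$

**Note 5.** With $\delta=0$, every network with $n$ nodes has a timetable whose weight and rides exceed $W$ and the true distances by factors $O(\sqrt{\log n})$. The two factors cannot both be of smaller order. In Lemma 3.1 with $t=k$ and $\varepsilon=1/4$, a timetable with all rides shorter than $k$ times the distance contains every $P_i$. Its weight is then at least $3D/4\ge kW$, and $k=\Omega(\sqrt{\log n})$.

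**Theorem 5.5.** *For every connected graph $G$ with at least two nodes, every $0<\eta<1$, and every $N\ge1$,*
$$\operatorname{gap}(G,\eta,N)=\Theta\Big(\min\Big\{1/\eta,\ \sqrt{\log(2+\eta N)},\ \sqrt{\log h(G)}\Big\}\Big),$$
*with absolute implied constants.*

*Proof.* Theorem 3.3 gives the lower bound, and Theorem 2.1 gives the upper bound $1/\eta$. Let $\mu$ be the smaller of the two square roots.

Take optimal time-free paths $P_i$, with quantities $W$ and $D$. The union of their roads has components $H_j$ of total road lengths $W_j$, where $\sum_jW_j\le W$ and $h(H_j)\le h(G)$. Apply Theorem 5.4 to $H_j$ with $\delta=W_j/(\eta N)$, and concatenate the timetables.

The result has weight $O(\mu W)$, and it gives truck $i$ a ride of length $O(\mu)\,(w(P_i)+W/(\eta N))$. There are at most $N$ trucks, so (1) yields
$$\mathrm{OPT}=O(\mu)\,(W+\eta D).$$
Since $D\ge W$, both $W$ and $\eta D$ are at most $(1-\eta)W+\eta D=\mathrm{FREE}$. ∎

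## 6. Conclusion

Unlimited waiting does not remove time from the platooning problem. For roads of equal length in both directions, we determined the worst error of the time-free model on every graph, up to absolute constants. In particular, a class of graphs has a bounded error over all lengths, fleets, and values of $\eta$ if and only if it excludes a fixed minor.

For a realistic value such as $\eta=0.9$, the relevant statements are Theorems 3.2 and 5.2. On general networks, heavily shared roads may yield almost no savings. On planar networks, sufficiently heavy sharing always yields nearly the full saving, however large the network is.

Our constants are large, and our timetables may involve long waits. It remains open to find the exact worst ratio on planar networks and the best rate of convergence in Theorem 5.2.
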